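\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE\bf A Short Convergence Proof for\\
Zeroth-Order Incremental Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns ZIVR, the zeroth-order method of Zhang and Tang for
composite finite sums. Its strongly convex, convex and non-convex guarantees
were obtained through three Lyapunov recursions, with separate estimates for
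the gradient estimator, the stored Jacobian and the proximal step. We derive
all three from one bound on the estimation error and the three-point
inequality of the proximal step. The error bound holds at an arbitrary
reference point and uses no convexity. Placing that point at a minimizer gives
both convex theorems, and placing it at the current iterate gives the
non-convex one. The proof uses only textbook facts about smooth and convex
functions. It covers the original step sizes and sampling schemes, and it
improves the constants in each theorem.
\end{abstract}

\section{Introduction}

Zeroth-order methods minimize a function from its values alone, usually by
replacing gradients with finite differences along random
directions~\cite{NS}. We consider their use for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\Rb^d}\ h(x)=f(x)+\psi(x),\qquad
f(x)\defeq\frac1n\sum_{i=1}^n f_i(x),
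\end{equation}
with smooth components $f_i$ and a convex regularizer $\psi$. Sampling one
component and one direction is cheap, but both choices create noise that
persists at a solution.

When derivatives are available, stored information removes this noise.
SAGA~\cite{SAGA} does so for components, SEGA~\cite{SEGA} for directions, and
the generalization~\cite{GJS} of Jacobian sketching~\cite{JacSketch} for both.
The usual analysis tracks the squared distance to a solution together with
the error of the stored table~\cite{Hofmann,GHR}. General first-order
frameworks also reach convex~\cite{Khaled,KM} and non-convex~\cite{DLS}
problems. Short proofs for SAGA have recently appeared in~\cite{ZHM,FL}; they
treat exact component gradients without a proximal term.

Zhang and Tang~\cite{ZIVR} carried Jacobian sketching over to function
values. Their method, Zeroth-Order Incremental Variance Reduction (ZIVR), can
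run with a constant number of queries in every iteration. They proved linear
convergence up to a finite-difference error for strongly convex problems, and
$O(1/K)$ rates for convex and non-convex problems
\cite[Theorems~1--3]{ZIVR}. Their later papers study
distributed~\cite{DZIVR} and accelerated~\cite{AIVR} methods under strong
convexity. Finite differences both bias the search direction and corrupt the
table, so the exact-gradient theorems do not apply as they stand. The only
proof of the three theorems that we know is the one in~\cite{ZIVR}.

\subsection{Main Contributions}

We give a simpler proof of the linear convergence theorem of~\cite{ZIVR}.
The other two theorems then take a few more lines each.
\begin{enumerate}
\item We treat a finite difference as a noisy measurement of one coordinate
of the Jacobian. The table update overwrites orthonormal coordinates, so its
error is given by Pythagoras' theorem, with the noise included. One scalar
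inequality then controls both the table and the variance. The bias takes one
application of Cauchy--Schwarz, for coordinate and spherical directions
alike.
\item These estimates combine into a telescoping bound with a free reference
point (Lemma~\ref{lm:error}). The bound has a spare fraction $\sigma/2$ of the
\emph{new} table error, where $\sigma$ is the refresh rate. This fraction
gives the contraction in the strongly convex case. It is discarded in the
convex case, and it pays for moving the reference point in the non-convex
case.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Ingredients needed for the three convergence theorems.}
\label{tb:compare}
\begin{tabular}{lcc}
\toprule
 & Proof in~\cite{ZIVR} & This paper\\
\midrule
Recursions for the table error & 2 & 1\\
Second-moment bounds for the gradient estimator & 2 & 1\\
Arguments for the bias & 2 & 1\\
Analyses of the proximal step & 3 & 1\\
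Lyapunov recursions for the two convex cases & 2 & 1\\
Lemmas imported from research papers & 2 (from \cite{Malik,Reddi}) & 0\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tb:compare} compares the two proofs. For the strongly convex
theorem alone, we no longer need the spherical smoothing lemma, the trace
computations for the sampling operator, the separate matrix of
finite-difference errors with its $\sigma$-weighted Young inequality, or the
second moment of the estimator about $\nabla f(x^*)$.

Several ingredients are borrowed. The distance-plus-table potential and the
noiseless table identity come from the first-order
literature~\cite{Hofmann,JacSketch,GJS}. The value of the bias bound is that
of~\cite{ZIVR}. The three-point inequality is classical~\cite{CT} and is also
used in~\cite{AIVR}. A common treatment of the two convex cases through the
estimator's variance appears in~\cite{KM}. We accumulate errors under a
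square root as in~\cite{SLB}, and compare with the exact proximal step as
in~\cite{Reddi}. Our contribution is Lemma~\ref{lm:error} and the reduction
of all three theorems to it.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. The symbols $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ are Euclidean for vectors and Frobenius for matrices. The
standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and
$M^{(i)}$ is column $i$ of $M$. The Jacobian $\nabla F(x)\in\Rb^{d\times n}$
has columns $\nabla f_i(x)$.

\section{Problem Formulation}

In~\eqref{eq:problem}, $\psi:\Rb^d\to\Rb\cup\{+\infty\}$ is proper, convex and
lower semicontinuous, and $h^*\defeq\inf h>-\infty$. The algorithm may
evaluate each $f_i$ and the map
$\prox_{\alpha\psi}(x)=\argmin_y\{\frac12\|y-x\|^2+\alpha\psi(y)\}$.

\begin{assumption}\label{as:smooth}
Every $f_i$ has an $L$-Lipschitz gradient on $\Rb^d$.
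\end{assumption}

We use two standard facts~\cite[Lemma~1.2.3 and Theorem~2.1.5]{Nesterov}. If
$\nabla\varphi$ is $L$-Lipschitz, the remainder
$\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$ is at most
$\frac L2\|y-x\|^2$ in absolute value. If $\varphi$ is also convex, the
remainder is at least $\frac1{2L}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2$. We
also recall that a $\mu$-strongly convex function with minimizer $w$ exceeds
its minimum at $y$ by at least $\frac\mu2\|y-w\|^2$.

\section{Algorithm}

We recall ZIVR~\cite[Algorithm~1]{ZIVR} in a notation suited to the proof.
A pair $(i,u)$, with $i\in[n]$ and $u\in\Rb^d$ a unit vector, is identified
with the unit matrix $U=ue_i^T$. Thus $\langle M,U\rangle=u^TM^{(i)}$. At the
iterate $x_k$, two queries give
\[
\phi_k(U)\defeq\frac{f_i(x_k+\beta_ku)-f_i(x_k)}{\beta_k},
\]
which approximates $\langle\nabla F(x_k),U\rangle$. Fix $x_0\in\Rb^d$, a table
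$J_0\in\Rb^{d\times n}$, a step size $\alpha>0$ and radii $\beta_k>0$.
Iteration $k$ draws two collections of pairs, $\cR_k$ and $\cS_k$, and sets
\begin{align}
g_k&=\frac1nJ_k\mathbf 1+\frac dR\sum_{U\in\cR_k}
 \big(\phi_k(U)-\langle J_k,U\rangle\big)u,\label{eq:g}\\
J_{k+1}&=J_k+\sum_{U\in\cS_k}
 \big(\phi_k(U)-\langle J_k,U\rangle\big)U,\label{eq:J}\\
x_{k+1}&=\prox_{\alpha\psi}(x_k-\alpha g_k).\label{eq:x}
\end{align}
In~\cite{ZIVR} a Bernoulli variable $\omega_k$ can switch off~\eqref{eq:J}.
We express this by taking $\cS_k=\emptyset$ when $\omega_k=0$.

\begin{assumption}\label{as:sample}
The draws $(\cR_k,\cS_k)$ are independent across iterations, and:
\begin{itemize}
\item $\cR_k$ is a list of $R$ pairs. Its indices are drawn uniformly from
$[n]$, with or without replacement. Its directions are i.i.d., independent of
the indices, and satisfy $\E[uu^T]=I/d$.
\item The directions that share an index in $\cS_k$ are orthonormal.
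Equivalently, $\cS_k$ is an orthonormal set in $\Rb^{d\times n}$.
\item For some $\sigma\in(0,1)$, we have
$\E\sum_{U\in\cS_k}\langle M,U\rangle U=\sigma M$ for all $k$ and all
$M\in\Rb^{d\times n}$.
\end{itemize}
\end{assumption}

The first condition includes uniform coordinate and spherical directions.
Sampling without replacement requires $R\le n$, while sampling with
replacement allows any $R$. The other two conditions are those
of~\cite[Assumption~2]{ZIVR}. Within an iteration, $\cR_k$ and $\cS_k$ may be
dependent.

\section{Main Results}

Assumptions~\ref{as:smooth} and~\ref{as:sample} are in force from now on. We
measure the finite-difference error, and the table error at a reference point
$z$, by
\[
\delta_k\defeq\frac{\sqrt d\,L\beta_k}{2},\qquad
H_k(z)\defeq\frac{4d}{nR\sigma}\,\|J_k-\nabla F(z)\|^2 .
\]
In the two convex cases, $x^*$ denotes a minimizer of $h$, and
\[
\Phi_k\defeq\|x_k-x^*\|^2+2\alpha^2H_k(x^*),\qquad
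\bar\alpha\defeq\frac{R}{2L(32d+R)} .
\]
The proofs are in Section~\ref{sec:analysis}. Appendix~\ref{app:compare}
checks, term by term, that each theorem implies the theorem with the same
number in~\cite{ZIVR}, after two misprints there are corrected.

\subsection{Strongly Convex Case}

\begin{theorem}\label{tm:sc}
Let every $f_i$ be convex and let $f$ be $\mu$-strongly convex with $\mu>0$.
Take $\alpha\le\bar\alpha$ and put $\kappa=\min\{\alpha\mu/2,\sigma/4\}$. For
every $K\ge1$, both $\E\|x_K-x^*\|^2$ and $\alpha\,\E[h(x_K)-h^*]$ are at most
\[
\mathcal E_K\defeq\frac{\Phi_0}{(1+2\kappa)^K}
+\alpha\Big(\frac2\mu+\frac1L\Big)
\sum_{k=0}^{K-1}\frac{\delta_k^2}{(1+2\kappa)^{K-k}} .
\]
\end{theorem}

Theorem~1 of~\cite{ZIVR} bounds the distance only. The implementations given
there have $\sigma=\Theta(R/(nd))$ and use $O(R)$ queries per iteration on
average. For $R\le d$ and $\alpha=\bar\alpha$, halving the first term of
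$\mathcal E_K$ therefore costs $O(d(n+L/\mu))$ queries.

\subsection{Convex Case}

\begin{theorem}\label{tm:c}
Let every $f_i$ be convex, let $h$ have a minimizer $x^*$, and take
$\alpha\le\bar\alpha$. For every $K\ge1$,
\[
\frac1K\sum_{k=1}^K\E[h(x_k)]-h^*\le
\frac1K\bigg[\frac{\Phi_0}{\alpha}
+\frac1L\Big(\sum_{k=0}^{K-1}\delta_k\Big)^2\bigg].
\]
\end{theorem}

Summable radii give the rate $O(1/K)$. The monotonicity of $\beta_k$ assumed
in~\cite{ZIVR} is not needed.

\subsection{Non-convex Case}

Here progress is measured by the gradient mapping
$\mathfrak g_\alpha(x)\defeq
\alpha^{-1}\big(x-\prox_{\alpha\psi}(x-\alpha\nabla f(x))\big)$.

\begin{theorem}\label{tm:nc}
Take $\alpha\le\min\big\{\frac1{2L},\frac{\sigma\sqrt R}{5L\sqrt d}\big\}$.
For every $K\ge0$,
\[
\sum_{k=0}^K\E\|\mathfrak g_\alpha(x_k)\|^2\le
\frac2\alpha\big(h(x_0)-h^*\big)+H_0(x_0)
+\Big(1+\frac{16d}R\Big)\sum_{k=0}^K\delta_k^2 .
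\]
\end{theorem}

At the step size of~\cite[Theorem~3]{ZIVR}, this is at most half the bound
given there.

\section{Convergence Analysis}\label{sec:analysis}

Let $\E_k$ denote expectation given the draws made before iteration $k$, and
put $\Delta_k\defeq g_k-\nabla f(x_k)$. The first lemma is the only place
where the sampling rules enter. It is proved in Appendix~\ref{app:error}.

\begin{lemma}\label{lm:error}
We have $\|\E_k\Delta_k\|\le\delta_k$. For every point $z$ determined by the
draws before iteration $k$,
\begin{equation}\label{eq:error}
\E_k\Big[\|\Delta_k\|^2+\Big(1+\frac\sigma2\Big)H_{k+1}(z)\Big]
\le H_k(z)+\frac{16d}{nR}\|\nabla F(x_k)-\nabla F(z)\|^2
+\Big(1+\frac{16d}R\Big)\delta_k^2 .
\end{equation}
\end{lemma}

The second lemma is the three-point inequality. Define
\[
B_k(y)\defeq f(y)-f(x_k)-\langle\nabla f(x_k),y-x_k\rangle,\qquad
m_k(y)\defeq\|y-x_k\|^2+2\alpha\big(h(y)-B_k(y)\big).
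\]
Since $h-B_k$ is $\psi$ plus an affine function, $m_k$ is $2$-strongly convex
even if $f$ is not convex.

\begin{lemma}\label{lm:prox}
If $\alpha\le1/(2L)$, then for every $y$,
\begin{equation}\label{eq:prox}
2\alpha h(x_{k+1})+\tfrac12\|x_{k+1}-x_k\|^2+\|x_{k+1}-y\|^2
\le m_k(y)+2\alpha\langle\Delta_k,y-x_{k+1}\rangle .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:x}, $x_{k+1}$ minimizes
$m_k+2\alpha\langle\Delta_k,\cdot\rangle$. The right side is therefore at
least $m_k(x_{k+1})+\|x_{k+1}-y\|^2$. Now use
$2\alpha B_k(x_{k+1})\le\alpha L\|x_{k+1}-x_k\|^2$.
\end{proof}

By induction, each $x_k$ and $J_k$ is a bounded random variable. So is
$h(x_{k+1})$, by~\eqref{eq:prox} and $h\ge h^*$. Hence we may take
expectations and cancel terms below. Adding the two lemmas at $y=z=x^*$ gives
the recursion for both convex cases.

\begin{lemma}\label{lm:rec}
Let every $f_i$ be convex, take $\alpha\le\bar\alpha$, and put
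$r_k=\|x_k-x^*\|$. Then
\begin{equation}\label{eq:rec}
\E_k\big[\Phi_{k+1}+2\alpha(h(x_{k+1})-h^*)+\sigma\alpha^2H_{k+1}(x^*)\big]
\le\Phi_k-\alpha B_k(x^*)+2\alpha\delta_kr_k+\frac\alpha L\delta_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $y=x^*$ in~\eqref{eq:prox} and split $x^*-x_{k+1}$ at $x_k$. The bias
bound and the inequality $2\alpha\langle\Delta_k,x_k-x_{k+1}\rangle\le
2\alpha^2\|\Delta_k\|^2+\frac12\|x_{k+1}-x_k\|^2$ give
\[
\E_k\big[r_{k+1}^2+2\alpha(h(x_{k+1})-h^*)\big]
\le r_k^2-2\alpha B_k(x^*)+2\alpha\delta_kr_k+2\alpha^2\E_k\|\Delta_k\|^2 .
\]
Add $2\alpha^2$ times~\eqref{eq:error} with $z=x^*$, which cancels the last
term. Convexity and smoothness of the components give
$\|\nabla F(x_k)-\nabla F(x^*)\|^2\le2nLB_k(x^*)$. Since
$\alpha\le\bar\alpha$, the last two terms of~\eqref{eq:error} contribute at
most
\[
\frac{64\alpha^2dL}{R}B_k(x^*)+2\alpha^2\Big(1+\frac{16d}R\Big)\delta_k^2
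\le\alpha B_k(x^*)+\frac\alpha L\delta_k^2 .\qedhere
\]
\end{proof}

\subsection{Analysis for the Strongly Convex Case}

\begin{proof}[Proof of Theorem~\ref{tm:sc}]
Since $B_k(x^*)\ge\frac\mu2r_k^2$ and
$2\delta_kr_k\le\frac\mu2r_k^2+\frac2\mu\delta_k^2$, the right side
of~\eqref{eq:rec} is at most $\Phi_k+\alpha(\frac2\mu+\frac1L)\delta_k^2$.
Since $h(x_{k+1})-h^*\ge\frac\mu2r_{k+1}^2$, the left side is at least
$(1+2\kappa)\E_k\Phi_{k+1}$. Induction gives $\E\Phi_K\le\mathcal E_K$, which
bounds the distance. Keeping only the objective gap on the left at step $K-1$
gives $2\alpha\E[h(x_K)-h^*]\le(1+2\kappa)\mathcal E_K\le2\mathcal E_K$.
\end{proof}

\subsection{Analysis for the Convex Case}

\begin{proof}[Proof of Theorem~\ref{tm:c}]
Put $T_k=\E\Phi_k+2\alpha\sum_{j=1}^k\E[h(x_j)-h^*]$, so that
$\E r_k\le\sqrt{T_k}$. Since $B_k(x^*)\ge0$ and $\alpha\le\sqrt{\alpha/L}$,
inequality~\eqref{eq:rec} gives
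\[
T_{k+1}\le T_k+2\alpha\delta_k\sqrt{T_k}+\frac\alpha L\delta_k^2
\le\Big(\sqrt{T_k}+\sqrt{\alpha/L}\;\delta_k\Big)^2 .
\]
Hence $\sqrt{T_K}\le\sqrt{\Phi_0}+\sqrt{\alpha/L}\sum_{k<K}\delta_k$. Square,
use $(a+b)^2\le2a^2+2b^2$, and divide by $2\alpha K$.
\end{proof}

\subsection{Analysis for the Non-convex Case}

\begin{proof}[Proof of Theorem~\ref{tm:nc}]
We may assume $h(x_0)<\infty$. The point
$y=x_k-\alpha\mathfrak g_\alpha(x_k)$ minimizes $m_k$, so
\[
m_k(y)\le m_k(x_k)-\|x_k-y\|^2
=2\alpha h(x_k)-\alpha^2\|\mathfrak g_\alpha(x_k)\|^2 .
\]
Insert this into~\eqref{eq:prox} and use
$2\alpha\langle\Delta_k,y-x_{k+1}\rangle\le
\alpha^2\|\Delta_k\|^2+\|x_{k+1}-y\|^2$:
\begin{equation}\label{eq:descent}
\|\mathfrak g_\alpha(x_k)\|^2+\frac2\alpha h(x_{k+1})
+\frac{\|x_{k+1}-x_k\|^2}{2\alpha^2}\le\frac2\alpha h(x_k)+\|\Delta_k\|^2 .
\end{equation}
Young's inequality and smoothness let us move the reference point:
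\begin{equation}\label{eq:move}
H_{k+1}(x_{k+1})\le\Big(1+\frac\sigma2\Big)H_{k+1}(x_k)
+\Big(1+\frac2\sigma\Big)\frac{4dL^2}{R\sigma}\|x_{k+1}-x_k\|^2 .
\end{equation}
The last coefficient is at most
$\frac{12dL^2}{R\sigma^2}\le\frac{12}{25\alpha^2}\le\frac1{2\alpha^2}$. Adding
\eqref{eq:descent} and~\eqref{eq:move}, and then applying~\eqref{eq:error}
with $z=x_k$, we obtain
\[
\|\mathfrak g_\alpha(x_k)\|^2
+\E_k\Big[\frac2\alpha h(x_{k+1})+H_{k+1}(x_{k+1})\Big]
\le\frac2\alpha h(x_k)+H_k(x_k)+\Big(1+\frac{16d}R\Big)\delta_k^2 .
\]
Take expectations, sum over $k=0,\dots,K$, and use $h\ge h^*$ and
$H_{K+1}\ge0$.
\end{proof}

\section{Conclusion}

The three convergence theorems for ZIVR follow from one error bound,
evaluated at a minimizer or at the current iterate, and one inequality for
the proximal step. Section~\ref{sec:analysis} uses the estimator only through
Lemma~\ref{lm:error} and boundedness. To obtain the same guarantees for
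another sampling rule, it therefore suffices to verify these two properties.

\appendix

\section{Proof of Lemma~\ref{lm:error}}\label{app:error}

Condition on the past and omit the index $k$. Write
\[
D=\nabla F(x_k),\qquad A=\nabla F(z),\qquad
X=\|J-A\|^2,\qquad Y=\|D-A\|^2+n\delta^2 .
\]
For a fixed matrix $M$, Assumption~\ref{as:sample} gives
\begin{equation}\label{eq:iso}
\E\langle M,U\rangle^2=\frac{\|M\|^2}{nd}\ \ \text{for each entry $U$ of $\cR$},
\qquad
\E\sum_{U\in\cS}\langle M,U\rangle^2=\sigma\|M\|^2 .
\end{equation}
Summing the second identity over an orthonormal basis of matrices $M$ shows
that $\E|\cS|=nd\sigma$. By smoothness,
$|\phi(U)-\langle D,U\rangle|\le L\beta/2=\delta/\sqrt d$. The residual
$\rho(U)\defeq\phi(U)-\langle A,U\rangle$ thus satisfies
\begin{equation}\label{eq:scalar}
\rho(U)^2\le2\langle D-A,U\rangle^2+2\delta^2/d .
\end{equation}

\paragraph{Bias.}
An entry of $\cR$ satisfies
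$d\,\E[\langle M,U\rangle u]=\frac1nM\mathbf 1$. Taking $M=J$ and $M=D$, we get
$\E\Delta=d\,\E[(\phi(U)-\langle D,U\rangle)u]$. For every unit vector $v$,
Cauchy--Schwarz then gives
$\langle\E\Delta,v\rangle\le\sqrt d\,\delta\,\E|u^Tv|\le\delta$. Hence
$\|\E\Delta\|\le\delta$.

\paragraph{Variance.}
Up to a constant vector, $g$ is the average of $R$ copies of
$\xi=d\,(\rho(U)-\langle J-A,U\rangle)u$. With replacement, the copies are
independent. Without replacement, put $a_i=\E[\xi\mid i]-\E\xi$, so that
$\sum_ia_i=0$. Two distinct centered copies then have expected inner product
\[
\frac1{n(n-1)}\sum_{i\ne j}\langle a_i,a_j\rangle
=-\frac1{n(n-1)}\sum_i\|a_i\|^2\le0 .
\]
In either case, \eqref{eq:iso} and~\eqref{eq:scalar} give
\begin{equation}\label{eq:var}
\E\|\Delta\|^2\le\|\E\Delta\|^2+\frac{\E\|\xi\|^2}R
\le\delta^2+\frac{2d^2}R\,\E\big[\langle J-A,U\rangle^2+\rho(U)^2\big]
\le\delta^2+\frac d{nR}(2X+4Y).
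\end{equation}

\paragraph{Table.}
For each $U$ in the orthonormal set $\cS$, the update~\eqref{eq:J} replaces
the coordinate $\langle J-A,U\rangle$ of $J-A$ by $\rho(U)$. It leaves the
orthogonal complement unchanged. Therefore
\[
\|J_{k+1}-A\|^2=X-\sum_{U\in\cS}\langle J-A,U\rangle^2+\sum_{U\in\cS}\rho(U)^2 .
\]
By~\eqref{eq:iso}, \eqref{eq:scalar} and $\E|\cS|=nd\sigma$, the expectation
is at most $(1-\sigma)X+2\sigma Y$. Consequently,
\[
\Big(1+\frac\sigma2\Big)\E H_{k+1}(z)
\le\frac{4d}{nR\sigma}\Big[\Big(1-\frac\sigma2\Big)X+3\sigma Y\Big]
=H_k(z)+\frac d{nR}(12Y-2X).
\]
Adding~\eqref{eq:var} cancels $X$ and proves~\eqref{eq:error}.\qed

\section{Recovering the Original Statements}\label{app:compare}

We restate the bounds of~\cite{ZIVR} in our notation. Their parameter $\nu$ is
$\E|\cS_k|=nd\sigma$, so $q\defeq\nu/(R\sigma^2)\ge d/R$.

\paragraph{Strongly convex case.}
Theorem~1 of~\cite{ZIVR} takes $\alpha=\frac R{2L(36d+R)}\le\bar\alpha$ and
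the same $\kappa$ as ours. It bounds $\E\|x_K-x^*\|^2$ by
\[
(1-\kappa)^K\big[\|x_0-x^*\|^2+8\alpha^2H_0(x^*)\big]
+\Big(\frac{2\alpha}\mu+4d(1+32q)\alpha^2\Big)
\sum_{k=1}^{K}(1-\kappa)^{K-k}\delta_{k-1}^2 .
\]
This is at least $\mathcal E_K$, because $(1+2\kappa)^{-1}\le1-\kappa$ and
$\alpha/L=(2+72d/R)\alpha^2\le4d(1+32q)\alpha^2$.

\paragraph{Convex case.}
Theorem~2 of~\cite{ZIVR} takes $\alpha=\frac R{2L(40d+R)}\le\bar\alpha$. With
$s=\sum_{k\ge0}\delta_k$, it bounds the average gap by
\[
\frac{\sqrt{\mathrm e}}{K}\bigg[
\frac{\|x_0-x^*\|^2+4\alpha^2H_0(x^*)}{\alpha}
+\frac{s^2}L+4d(1+16q)\alpha\,\delta_0s\bigg].
\]
The first two terms already dominate the bound of Theorem~\ref{tm:c}.

\paragraph{Non-convex case.}
Theorem~3 of~\cite{ZIVR} takes $\alpha=\frac{\sigma\sqrt R}{5L\sqrt d}$ and
$R\le d/\sigma^2$, so $\alpha\le\frac1{5L}$. After multiplication by $K$, its
bound is
\[
\frac4\alpha\big(h(x_0)-h^*\big)+2H_0(x_0)+4d(1+20q)\sum_{k=0}^K\delta_k^2 ,
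\]
which is at least twice the bound of Theorem~\ref{tm:nc}.

\begin{remark}
In two places we have followed the proofs in~\cite{ZIVR} rather than the
printed statements. The statement of their Theorem~3 omits the expectation on
the left. The statement of their Theorem~1 has $\beta_k$ where its proof ends
with $\beta_{k-1}$. The two versions agree for constant radii, and in general
the shift is necessary. Indeed, for $n=d=R=1$, $f(x)=x^2/2$, $\psi=0$ and
$x_0=J_0=0$, we have $|x_1-x^*|=\alpha\beta_0/2$, whereas the printed bound for
$K=1$ tends to zero with $\beta_1$.
\end{remark}

\end{document}
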